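# Convergence and Non-Oscillation of End-to-End Collaborative Deep Learning at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In end-to-end collaborative learning, each sub-system of a deep network descends its own loss while the sub-systems before it are still changing its input. No common loss decreases, and existing analyses assume either ideal weights and small errors or the convergence of the earlier layers. This paper removes these assumptions for the continuous-time update laws. For analytic activations such as sigmoid and tanh, every bounded solution converges, for any depth, widths, training set and initial weights. Moreover, every weight and every error is eventually monotone. For sigmoid and tanh, any positive leakage makes all solutions bounded. The result holds for every cascade of analytic gradient flows. Its one-block case is the finiteness conjecture for gradient trajectories, which strengthens Thom's gradient conjecture.

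**Keywords:** End-to-end learning, collaborative learning, convergence, non-oscillation, gradient conjecture.

## I. Introduction

A network that is to be used in a control system should settle during training. For backpropagation, convergence is known under over-parameterization [2]. In [3], a deep network was instead trained one layer at a time, so that each layer has a fixed input.

Concurrent local learning trains all layers at once, each through its own output head. In [4], such a scheme was analyzed under the assumption that the output distribution of each earlier layer converges summably fast. Li and Cheah [1] joined concurrent two-layer sub-systems by a collaborative layer, and used smooth activations to avoid chattering. However, their analysis assumes ideal weights for every sub-system and neglects higher-order terms. It leaves open whether concurrent training converges in general.

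For a single analytic loss, bounded gradient trajectories have finite length [5], [6]. This property cannot be passed from layer to layer. The signal $q(t)=t^{-1/2}(\cos\log t,\sin\log t)$ has finite length, but the gradient flow of $(|u|^2-1)^2-q(t)\cdot u$, started late near the unit circle, does not converge. A later layer can thus magnify a decaying spiral in an earlier one, and such spirals must be excluded.

This is an old problem even for one layer. Kurdyka, Mostowski and Parusiński [7] proved Thom's conjecture that the secants of a gradient trajectory converge. The stronger *finiteness conjecture* [7], [8] asserts that the trajectory enters and leaves each subanalytic set only finitely often. It was proved for functions of order two in $\mathbb R^3$ [9] and on isolated surface singularities [10]. To my knowledge the general case has remained open, as has the convergence of unit tangents [11].

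In this paper, non-oscillation is proved for every bounded solution of a cascade of analytic gradient flows. The trajectory is approximated by manifolds of increasing dimension. Around each manifold, coordinates are constructed in which the transverse motion is exactly a gradient flow on a moving slice. The objective function for this motion uses curves of least gradient, as in [6], and extends the control function of [7]. Finite length for moving definable sets was studied in [12].

## II. Convergence of End-to-End Collaborative Learning

### A. Update laws

For a sample $(x_1,y)$, the network of [1] computes
$$x_{j+1}=\sigma(W_jx_j),\qquad \hat y_j=\phi_o(W_j^\triangleright x_{j+1})\quad(j<n),\qquad \hat y_n=\phi_c(W_n\hat y),$$
where $\hat y=(\hat y_1,\dots,\hat y_{n-1})$. Let $e_j=y-\hat y_j$ and $S_j=\operatorname{diag}\sigma'(W_jx_j)$, and let $\langle\cdot\rangle$ be the average over a finite training set. With constant gains $\alpha_j>0$ and positive diagonal matrices $M_j$, the continuous-time limit of the update laws is
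$$\begin{aligned}\dot W_j&=\alpha_j\langle S_jW_j^{\triangleright T}M_je_jx_j^T\rangle-\kappa W_j,\\ \dot W_j^\triangleright&=\alpha_j\langle M_je_jx_{j+1}^T\rangle-\kappa W_j^\triangleright,\\ \dot W_n&=\alpha_n\langle M_ne_n\hat y^T\rangle-\kappa W_n.\end{aligned}\tag{1}$$
Here $\kappa\ge0$ is an optional leakage, which is zero in [1].

Put $w_j=(W_j,W_j^\triangleright)$ and $w_n=W_n$. Then (1) is a *gradient cascade*
$$\dot w_j=-\nabla_{w_j}L_j(w_1,\dots,w_j),\qquad j=1,\dots,n.\tag{2}$$
Indeed, let $s$ be the argument of the $j$th output activation and $\Phi$ a primitive of that activation. One can take $L_j=\alpha_j\langle\sum_i(M_j)_{ii}(\Phi(s_i)-y_is_i)\rangle+\kappa|w_j|^2/2$.

*Definable* will mean globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. A curve is *non-oscillating* if, for each definable set, its tail lies in the set or in the complement.

The analysis adds one block at a time. Consider
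$$\dot q=Y(q),\qquad \dot u=-\nabla_uL(q,u),\qquad u\in\mathbb R^m,\tag{3}$$
where $Y\in C^1$ and $L\in C^2$ are definable, $q(t)$ is non-oscillating and $u(t)$ is bounded. The vector $q$ consists of the earlier blocks and a clock $q_0=e^{-t}$. We replace $q$ by coordinates on a smooth cell of least dimension containing its tail. Every definable set containing the tail then has interior points.

### B. Asymptotic notation

We use smooth cell decomposition, the monotonicity theorem, definable choice, and the fact that a frontier has smaller dimension than its set [13]. We also use the preparation theorem [14]: the domain of a definable function $f(x,s)$, $s\in\mathbb R$, is a finite union of definable sets on each of which
$$f=f_0(x)\,|s-\vartheta(x)|^\nu\,U(x,s)\quad\text{for }s\ne\vartheta(x),$$
with $f_0,\vartheta$ definable, $\nu\in\mathbb Q$ and $\frac12\le U\le2$.

Let $p=(q,a)$ with $a\in\mathbb R^k$. A *type* $\mathcal P$ is an ultrafilter of definable sets of points $p$, all having interior points, whose projection is the ultrafilter of sets containing the tail of $q(t)$. Let $K$ be the ordered field of definable functions of $p$, identified when they agree on a member of $\mathcal P$. Each element is as smooth as needed on some open $P\in\mathcal P$.

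By definable choice, a first-order statement holds in $K$ exactly when it holds at all points of some $P\in\mathcal P$. We call this *transfer*. In particular, a definable inequality in $(p,\theta)$ need only be checked at *$K$-points* $\theta=y(p)$.

Write $f=O(g)$ if $|f|\le C|g|$ for some real $C$, and $f=o(g)$ if this holds for every real $C>0$. Let $\mathcal O=\{f:f=O(1)\}$. Each element of $\mathcal O$ is a real number, its *limit*, plus $o(1)$. Since $0\ne q_0=o(1)$, we have $\mathcal O\ne K$.

Let $J$ be a convex additive subgroup with $0\ne J\ne K$. Its elements are $o(g)$ for every $g\notin J$. Two further facts will be used.

**(a)** A nonempty definable subset of $J_{\ge0}$ has its supremum in $J$, because it contains an element at least half as large.

**(b)** A positive definable function on $K_{>0}$ lies between two positive real multiples of some $f_0s^\nu$ on an interval $(b,b')$ with $0<b\in J$ and $b'\notin J$. Indeed, one piece of the preparation contains such an interval. Restrict it to $s>2|\vartheta|$ if $\vartheta\in J$, and to $s<|\vartheta|/2$ otherwise.

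The *depth* $d_P(p)$ is the distance from $a$ to the complement of the fiber of $P$ over $q$. It is infinite if $k=0$. An element of $K$, or a function of time along a curve of type $\mathcal P$, is *fine* if it is $o(d_P)$ for every $P\in\mathcal P$. The next estimate is known; see [15].

**Lemma 1.** For each $g\in K$ there are $P\in\mathcal P$ and a real $C$ with $|\nabla_ag|\le C|g|/d_P$ on $P$.

*Proof.* Prepare $g$ in the variable $a_i$. Choose an open $P$ within one piece, avoiding the graph of $\vartheta$, on which $\partial_i^2g$ has constant sign. When $a_i$ moves by at most $d_P/2$, the value of $g$ changes by a bounded factor. By convexity or concavity, $\partial_ig$ lies between the two corresponding chord slopes. ∎

Thus a fine displacement of $a$ preserves the type and multiplies each $g\in K$ by $1+o(1)$. Also, every fine $g\in K$ has $\nabla_ag=o(1)$.

### C. Moving coordinates

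A *frame* is a pair $E=(c,r)\in K^m\times K_{>0}$ such that $\partial_aE$ is bounded with injective limit, and $r=O(d_P)$ for every $P$. A *derivation* is a definable vector field in $p$. It is *vertical* if it annihilates $q$. Put $D_i=r\,\partial/\partial a_i$. Lemma 1, applied to $g$ and to $h-\lim h$, gives
$$D_ig=O(g)\quad(g\in K),\qquad D_ih=o(1)\quad(h\in\mathcal O).\tag{4}$$

For a derivation $\delta$, define
$$\Gamma_\delta(\theta)=\delta c\cdot\theta+\tfrac12\delta r\,(|\theta|^2-1),\qquad N_\delta=\nabla_\theta\Gamma_\delta=\delta c+\theta\,\delta r .$$
The *slice* over $p$ is the set of $\theta\in\mathbb R^m$ with $\Gamma_D(\theta)=0$ for all vertical $D$. On the slice, expansion gives
$$N_\delta\cdot N_D=\delta E\cdot DE+Dr\;\Gamma_\delta .\tag{5}$$
Hence the normals $N_{D_i}$ have Gram matrix $(D_iE\cdot D_jE)$, which is $r^2$ times a matrix with invertible limit. In particular, the slices are smooth.

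Fix a real $R$ and restrict to $|\theta|\le R$. On the union of the slices, $(p,\theta)\mapsto(q,c+r\theta)$ is a local diffeomorphism. To see this, note that a kernel vector has a vertical $p$-component $\Delta$ and has $\theta$-component $-N_\Delta/r$. Differentiating the slice equations gives
$$\textstyle\sum_i\Delta_i\big(\partial_iE\cdot\partial_jE+O(r|\partial_a^2E|)\big)=0.$$
Since $r\partial_a^2E=o(1)$ by (4), we get $\Delta=0$.

Therefore (3) lifts to a definable vector field in $(p,\theta)$. A dot denotes differentiation along it. Define the *energy*
$$H(p,\theta)=r^{-2}\big(L(q,c+r\theta)+r\Gamma_\delta(\theta)\big),\tag{6}$$
where $\delta$ is any derivation with $\delta q=Y(q)$. The slices are chosen so that $H$ does not depend on this choice. Taking $\delta=\dot p$ gives $\dot\theta=-(\nabla_uL+N_\delta)/r$. The part of $\dot\theta$ tangent to the slice is therefore exactly $-\nabla H$. From now on, $\nabla$ without a subscript is the gradient along the slice.

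At a $K$-point $y$ of the slice, let $G=|\nabla H(y)|$, and let $\delta_y$ be the derivation given by $\dot p$ at $\theta=y(p)$. The vector $\dot\theta-\delta_yy$ is tangent to the slice. So for every definable $C^1$ function $F(p,\theta)$, at $y$,
$$\dot F=\delta_y[F(y)]-\nabla F\cdot(\nabla H+\delta_yy),\qquad |\dot\theta|\le G+|\delta_yy|.\tag{7}$$

For each $\lambda\in K$, define a derivation $\delta^\lambda$ by
$$\delta^\lambda q=Y(q),\qquad \delta^\lambda E\cdot D_iE=-D_i(r^2\lambda).\tag{8}$$
By (4),
$$\delta^\lambda-\delta^\mu=\textstyle\sum_iO(\lambda-\mu)\,D_i.\tag{9}$$
The next lemma shows that the energy nearly determines the motion of $p$.

**Lemma 2.** Write $\delta_y=\delta^\lambda+\sum_i\beta_iD_i$. There is a real $C$, independent of $y$ and $\lambda$, such that
$$|\beta|+|\dot\theta|\le C\Big(G+|\delta^\lambda y|+r^{-2}\textstyle\sum_i\big|D_i\big(r^2(H(y)-\lambda)\big)\big|\Big).\tag{10}$$

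*Proof.* Let $\delta=\delta_y$ and $D=D_i$. The commutator $[D,\delta]$ is vertical, so $\Gamma_{[D,\delta]}(y)=0$. Together with $\delta[\Gamma_D(y)]=0$, this gives
$$D[\Gamma_\delta(y)]=N_\delta\cdot Dy-N_D\cdot\delta y .$$
Differentiate (6), and use $\nabla_uL=-N_\delta-r\dot\theta$:
$$D(r^2H(y))=-(N_\delta+r\dot\theta)\cdot(N_D+rDy)+Dr\,\Gamma_\delta+rN_\delta\cdot Dy-rN_D\cdot\delta y .$$
By (5) and $N_D\cdot\dot\theta=N_D\cdot\delta y$, this becomes
$$\delta E\cdot DE=-D(r^2H(y))-2rN_D\cdot\delta y-r^2\dot\theta\cdot Dy .$$
Subtract (8) and invert the Gram matrix. We have $N_D=O(r)$ uniformly in $y$, and (4) gives $Dy=o(1)$ and $\delta y=\delta^\lambda y+o(|\beta|)$. Using (7) and absorbing the $o$-terms proves (10). ∎

Let $I_\lambda$ be the set of $f\in K$ with $|f|\le|\delta^\lambda h|$ for some $h=o(1)$. This is a convex subgroup containing $\delta^\lambda\mathcal O$. It is nonzero because $\delta^\lambda q_0=-q_0$. By (4) and (10),
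$$H(y)-\lambda=O(G)\ \text{ and }\ G\notin I_\lambda\quad\Longrightarrow\quad\delta_yh=o(G)\ \text{ for all }h\in\mathcal O.\tag{11}$$
In particular, (7) shows that
$$\text{if }G\notin I_\lambda\text{ at every }K\text{-point of }\{H=\lambda\},\text{ then }\tfrac{d}{dt}(H-\lambda)<0\text{ on this set.}\tag{12}$$

### D. The objective function

Let $G_{\min}(\ell)$ be the minimum of $G$ on the level $H=\ell$. By definable choice and cell decomposition, there is a finite set $B\subset K$ with the following property. Each interval of $K\setminus B$ either contains no value of $H$, or is a bounded interval of values on which:

- $G_{\min}$ is monotone;
- the minimum is attained at a point $\chi(p,\ell)$ that is $C^1$ in $(p,\ell)$ and has coordinates monotone in $\ell$.

On such an interval $\nabla H\cdot\partial_\ell\chi=1$. For suitable signs, $\varphi=\sum_i\pm\chi_i$ therefore satisfies $|\varphi|\le mR$ and $\partial_\ell\varphi\ge1/G_{\min}$. The mean value theorem, applied toward the end where $G_{\min}$ is smaller, gives
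$$\operatorname{dist}(H(y),B)\le2mR\,G.\tag{13}$$

**Lemma 3.** Fix a frame and $R$. There are $\lambda_1<\dots<\lambda_N$ in $K$, a set $P\in\mathcal P$ and a real $A$ such that the following hold on every solution arc with $p\in P$ and $|\theta|\le R$. Put $g_i=\lambda_{i+1}-\lambda_i$ and $g_0=g_N=\infty$.

(i) For $i<N$, the function $(H-\lambda_i)/g_i$ has negative derivative whenever it lies in $[\frac13,\frac23]$.

(ii) Write $\dot p=\delta^{\lambda_i}+\sum_l\beta_lD_l$. Then $\int(|\beta|+|\dot\theta|)\,dt\le A$ over any time interval spent in *zone $i$*, defined by $\lambda_i-\frac23g_{i-1}\le H\le\lambda_i+\frac23g_i$.

In particular, $\theta$ has length at most $NA$.

*Proof.* **Step 1: the zones.** If $\lambda-\mu\in I_\lambda$, then (4) and (9) give $I_\mu\subset I_\lambda$ and $\lambda-\mu\in I_\mu$. Hence $I_\mu=I_\lambda$, and the sets $\lambda+I_\lambda$ partition $K$. Choose one $\lambda_i\in B$ from each class that meets $B$.

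The elements of $I_{\lambda_i}$ and $I_{\lambda_{i+1}}$ are $o(g_i)$. In the range considered in (i), (13) therefore gives $g_i=O(G)$. By (7) and (11), the derivative in (i) is $o(G)-(1+o(1))G^2/g_i<0$.

Now fix a zone, and write $\lambda=\lambda_i$ and $I=I_\lambda$. Choose $s\in I$ larger than the distance from $\lambda$ to each point of $B$ in its class. By (13), there is a real $C_0$ such that throughout the zone
$$|H-\lambda|\le C_0G+s.\tag{14}$$

**Step 2: a uniform speed bound.** We claim that there are a real $C_1$ and a positive $b\in I$ such that throughout the zone
$$|\beta|+|\dot\theta|\le C_1(G+b),\qquad\text{and hence}\qquad\delta_yh=\delta^\lambda h+o(G+b)\quad(h\in\mathcal O).\tag{15}$$
If $I=K$, take $b$ above the maximum of the left side. Otherwise, let $T(\gamma)$ be that maximum over the points with $G\le\gamma$, or zero if there are none.

Let $0<\gamma\notin I$, and let $\epsilon\in(0,1]$ be real. If $G\le\epsilon\gamma$, then (14) gives $H(y)-\lambda=\gamma h$ with $|h|\le(C_0+1)\epsilon$. By (4),
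$$D_l(r^2\gamma h)=hD_l(r^2\gamma)+o(r^2\gamma).$$
So (10) gives $T(\epsilon\gamma)\le C_\gamma\epsilon\gamma$, with a real $C_\gamma$ independent of $\epsilon$.

Apply (b) to $1+T(\gamma)/\gamma$ with $J=I$. The last estimate forces $\nu\ge0$. The function thus has a real bound on an interval $(b,\gamma_0]$ with $b\in I$ and $\gamma_0\notin I$. On $[\gamma_0,\infty)$ its values lie in $\mathcal O$, so it has a real bound there by (a). Doubling $b$ gives (15).

**Step 3: outside a band.** If $H(y)-\lambda\notin I$, then (14) shows that (11) applies. By (7),
$$\tfrac{d}{dt}\varphi(p,H)=o(G)-(1+o(1))\,\partial_\ell\varphi\,G^2\le-G/2.$$
The values $|H-\lambda|\ge s$ at which this inequality fails form a bounded definable subset of $I$. Enlarge $s$ within $I$ beyond its supremum. The inequality now holds whenever $|H-\lambda|\ge s$.

**Step 4: inside the band.** For $|H-\lambda|\le s$, put $F=(H-\lambda)/s$. By (7) and (15),
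$$s\dot F=s\,\delta_y[F(y)]-G^2-\nabla H\cdot\delta_yy\le\iota^2-G^2/2,$$
where $\iota\in I$ depends on $y$. Use this at a point where $s\dot F+G^2/2$ is largest. We obtain $b_1\in I$ with $b_1\ge s$ and $s\dot F\le b_1^2-G^2/2$ throughout the band. The bounded function $V=(s/b_1)F$ then satisfies
$$\dot V\le|\delta_y(s/b_1)|+b_1-\frac{G^2}{2b_1}\le|\delta_y(s/b_1)|+2b_1-G.$$

**Step 5: the whole zone.** Extend $V$ continuously to each side of the band as $\varphi(p,H)$ plus an element of $\mathcal O$. There are at most three closed pieces, and $V$ is $C^1$ on each. By (15), $\dot V+G/3$ is bounded above by an element of $I$ at each $K$-point. Taking maxima gives one such bound $b_2>0$ for all pieces.

Choose $h=o(1)$ with $\delta^\lambda h\le-2(b+b_2)$. By (15),
$$\tfrac{d}{dt}(V+h)\le-\tfrac14(G+b)\le-\frac{|\beta|+|\dot\theta|}{4C_1}.$$
By transfer, this holds over some $P\in\mathcal P$ on which $V+h$ is bounded. Where pieces meet, it holds for the upper Dini derivative. Integration proves (ii). ∎

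### E. Approach to a manifold

Split $u=(a,z)$, where $a$ consists of $k$ of the coordinates. Suppose that $(q(t),a(t))$ is non-oscillating and defines a type $\mathcal P$. A *center* is an element $\zeta\in K^{m-k}$ such that $\nabla_a\zeta$ is bounded and $|z(t)-\zeta(q(t),a(t))|$ is fine.

Fix a center, put $c=(a,\zeta)$, and let $r\in K_{>0}$ be fine. Consider two systems of equations for $\tilde a\in\mathbb R^k$, with $c$ and $r$ evaluated at $(q(t),\tilde a)$:
$$\partial_ic\cdot(u-c)=0,\tag{16}$$
$$\partial_ic\cdot(u-c)+\tfrac12(\partial_i\log r)(|u-c|^2-r^2)=0.\tag{17}$$
Apply Lemma 1 to $r$ and to the first derivatives of $c$ and $r$. For a suitable $P$, both Jacobians are within $O(\eta)+o(1)$ of the invertible matrix $-\lim\partial_ac^T\partial_ac$ on the ball $|\tilde a-a(t)|<\eta d_P$.

For small real $\eta$ and large $t$, each system therefore has exactly one solution in this ball, and it is $C^1$ in $t$. Its distance from $a(t)$ is $O(|z-\zeta|)$ for (16) and $O(|z-\zeta|+r)$ for (17). In both cases $p=(q,\tilde a)$ has type $\mathcal P$.

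System (17) says that $\theta=(u-c)/r$ lies in the slice of the frame $(c,r)$. We call $(p,\theta)$ the *inner coordinates*. System (16) gives the *outer coordinates* $p$, $\rho=|u-c|$ and $\theta=(u-c)/\rho$. Here $\rho$ is comparable to $|z-\zeta|$. Let $Z=\lim\nabla_a\zeta$. When $\theta$ is bounded,
$$z-\zeta(q,a)=r\,(\theta_z-Z\theta_a+o(1))\tag{18}$$
in inner coordinates. The same formula holds in outer coordinates with $\rho$ in place of $r$.

**Lemma 4.** If $r$ is fine and $|z-\zeta|=O(r)$, then $(z-\zeta)/r$ converges.

*Proof.* The inner $\theta$ is bounded, so it converges by Lemma 3. Now use (18). ∎

**Lemma 5.** Suppose that, for every $r\in K_{>0}$, $|z-\zeta|=O(r)$ implies $|z-\zeta|=o(r)$. Then either $z=\zeta$ eventually, or $z\ne\zeta$ eventually. In the second case, $|z-\zeta|/r$ tends to $0$ or $\infty$ for every $r$, and $(z-\zeta)/|z-\zeta|$ converges.

*Proof.* Let $U^+$ be the set of $r\in K_{>0}$ with $\rho=o(r)$, and let $U^-$ be its complement in $K_{>0}$. Both sets are invariant under positive real factors. The set $U^+$ contains $1+|\zeta|$ and every finite $d_P$. Every $r\in U^-$ is fine and satisfies $\limsup\rho/r=\infty$.

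By cell decomposition, the *annuli*
$$\{(p,\rho):p\in P,\ r_-(p)<\rho<r_+(p)\},\qquad P\in\mathcal P,\ r_-\in U^-\cup\{0\},\ r_+\in U^+,$$
generate a type $\mathcal P'$ with vertical variables $(a,\rho)$. Call its field $K'$. By Lemma 1, every annulus has depth at least $\rho/2$ in $K'$. Thus $(c,\rho)$ is a frame for $\mathcal P'$. Its slices are the unit spheres normal to $\partial_ac$, so its coordinates are the outer ones.

Lemma 3 supplies $\lambda_i,g_i\in K'$, numbers $N$ and $A$, and an annulus $P'$. It suffices to show that either $z=\zeta$ eventually, or the solution eventually stays in each annulus. In the latter case $\theta$ converges to a unit vector normal to the graph of $Z$, and (18) finishes the proof.

**Step 1: the case $U^-=\emptyset$.** We need only show that $z-\zeta$ is eventually zero or eventually nonzero. Its velocity is a continuous definable function of $(q,a,z)$.

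If one component of this velocity at $z=\zeta$ is nonzero in $K$, it keeps its sign on a tube $|z-\zeta|\le r$ for some $r\in K_{>0}$. That component of $z-\zeta$ is then eventually strictly monotone. Otherwise, the vector field is tangent to the graph of $\zeta$ over an open member of $\mathcal P$, and uniqueness of solutions gives the claim.

**Step 2: excursions.** Now let $U^-\ne\emptyset$. Put $\delta_i=\delta^{\lambda_i}$ and $D=\rho\,\partial_\rho$. Each nonzero $f\in K'$ is annihilated by $D-Df/f$, whose coefficient is bounded by (4). Composing such factors gives a monic operator $\mathcal D$ in $D$, with bounded coefficients, that annihilates all $p$-components of all the $\delta_i$. Shrink $P'$ so that this property, estimate (9) and $Dg_i=O(g_i)$ all hold on $P'$ with fixed real constants.

Suppose, for a contradiction, that $\liminf\rho/r<\infty$ for some $r\in U^-$. Enlarge $r$ within $U^-$ so that it exceeds the inner radius of $P'$, and so that $\rho<r$ at arbitrarily late times. Put
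$$X=\log(\rho/r),\qquad v_i=\delta_iX,\qquad X_*=N(2A+2).$$
As a function of $\rho\in K$, each $v_i$ changes sign finitely often. After multiplying $r$ by a large real number, each $v_i$ therefore has constant sign on the *shell* $0\le X\le X_*$. On the shell, for large $t$ and with $\beta$ as in Lemma 3(ii),
$$|\dot X-v_i|\le2|\beta|.\tag{19}$$

While $\rho\le r$, the inner $\theta$ for this $r$ stays in a fixed ball. Let $B\subset K$ be the set in (13) for that ball and the frame $(c,r)$. For each $l<N$, choose a real $\tau_l\in(\frac13,\frac23)$ and put $\mu_l=\lambda_l+\tau_lg_l$. By avoiding finitely many values of $\tau_l$, we can ensure that
$$g_l(p,r)=O\big(\operatorname{dist}(\mu_l(p,r),B)\big).\tag{20}$$

There are infinitely many late *excursions*, on which $X\ge0$ starts at $0$, reaches $X_*$ and returns to $0$. They lie in $P'$. By Lemma 3(i), the levels $\mu_l$ cut each excursion into at most $N$ intervals, lying in zones of decreasing index.

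Hence $X$ rises by at least $2A+2$ within the shell in some zone $i$, and later falls by that amount in some zone $j\le i$. By (19) and Lemma 3(ii), $v_i>0>v_j$, so $j<i$. Fix a pair $(i,j)$ that occurs infinitely often, and put $g=(\lambda_i-\lambda_j)(p,r)\in K$. On the shell,
$$0<v_i<v_i-v_j=O(g).\tag{21}$$

Let $\bar\delta$ be the derivation of $K$ obtained by setting $\rho=r$ in the $p$-components of $\delta_i$. There are two cases.

**Step 3: $\bar\delta h=o(g)$ for every $h\in\mathcal O$.** Let $\delta^\lambda$, for $\lambda\in K$, now refer to the inner frame $E=(c,r)$. Take $\lambda=\lambda_i(p,r)$. The chain rule and (8) in the two frames give
$$(\delta^\lambda-\bar\delta)E\cdot D_lE=r\,v_i(p,r)\,D_lr .$$
By (21), (9) and (4), all elements of $I_\mu$ are therefore $o(g)$ whenever $\mu-\lambda=O(g)$.

Choose $l$ with $j\le l<i$ and $g_l(p,r)\ge g/N$. By (20), (13) and (12), the inner energy crosses the level $\mu_l(p,r)$ only downward. By Lemma 3(i), the outer energy crosses $\mu_l(p,\rho)$ only downward.

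At $\rho=r$, the solution of (16) also solves (17). The two coordinate systems and the two energies thus coincide there. So the function equal to $H_{\rm outer}-\mu_l(p,\rho)$ for $\rho\ge r$, and to $H_{\rm inner}-\mu_l(p,r)$ for $\rho\le r$, is continuous in $t$. It crosses each late zero downward, so it has at most one. However, it has a zero in every excursion that visits zones $i$ and $j$ as above. This is a contradiction.

**Step 4: $g=O(\bar\delta h)$ for some $h\in\mathcal O$.** Subtracting the limit, assume $h=o(1)$. The function $f(p,X)=(\delta_ih)(p,re^X)$ is a combination of the $p$-components of $\delta_i$, with coefficients independent of $X$. For each $p$, it thus solves the linear equation $\mathcal Df=0$, in which $D=\partial_X$ and the coefficients are uniformly bounded.

Let $d$ be the order of this equation and $M(p)$ the norm of the initial data of $f$ at $X=0$. Then $g=O(M)$. By Gronwall's inequality, $f/M$ is bounded in $C^d[0,X_*]$ and its $(d-1)$-jet is bounded away from zero. For each fixed real $X$ it lies in $\mathcal O$, so it has a limit. Therefore $f/M$ converges in $C^{d-1}$ to a function $f_*$ whose $(d-1)$-jet never vanishes. By Rolle's theorem, $f_*$ has finitely many zeros.

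Remove open neighborhoods of these zeros of total length at most $1$. Each rise in zone $i$ contains a bounded number of disjoint time intervals that avoid these neighborhoods and on which $X$ gains at least $2A+1$ in total. On each of them, $f$ has constant sign, $v_i=O(f)$ by (21), and $\dot h=f+o(|\beta|)$.

Since $h\to0$ and $\int|\beta|\,dt\le A$, the integrals of $v_i$ over these intervals tend to zero. Then (19) gives $2A+1\le2A+o(1)$, a contradiction. ∎

### F. The convergence theorem

**Theorem.** Let $L_1,\dots,L_n$ be real analytic, and let $w(t)$, $t\ge0$, be a solution of the cascade (2) that stays in a compact subset of their domain. Then:

1. for every subanalytic set $S$, the set $\{t:w(t)\in S\}$ has finitely many connected components;
2. every definable function of $w(t)$ is eventually strictly monotone or constant;
3. $w(t)$ has finite length and converges to a point at which $\nabla_{w_j}L_j=0$ for all $j$.

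*Proof.* Multiply the losses by semialgebraic $C^2$ cutoffs equal to one near the trajectory. This makes them definable. By induction on the blocks, non-oscillation of $w$ follows once we prove it for $(q,u)$ in (3).

Let $k$ be the largest number for which some $k$ coordinates $a$ of $u$ define a type and admit a center, as in Section II-E. The value $k=0$ qualifies, with $\zeta=0$. If $k=m$, or if $z=\zeta$ eventually for some center, we are done. Otherwise we show that $k$ can be increased.

**Case 1: some center satisfies the hypothesis of Lemma 5.** Let $\omega$ be the limiting direction of $z-\zeta$, and order the coordinates so that $\omega_1\ne0$. Then $z_1-\zeta_1$ eventually has constant sign, and $|z_1-\zeta_1|/r$ tends to $0$ or $\infty$ for each $r\in K_{>0}$.

By cell decomposition, $(q,a,z_1)$ is non-oscillating. Each definable set containing its tail contains a set
$$\{p\in P,\ r_-<\pm(z_1-\zeta_1)<r_+\},$$
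with $r_\pm$ as in Lemma 5. By Lemma 1 and the bound on $\nabla_a\zeta$, the depth of this set is at least a positive real multiple of $|z_1-\zeta_1|$.

The functions $\zeta_i+(\omega_i/\omega_1)(z_1-\zeta_1)$, $i\ge2$, have bounded gradients in $(a,z_1)$. They approximate $z_i$ within $o(|z_1-\zeta_1|)$. They thus form a center for $k+1$ coordinates, a contradiction.

**Case 2: no center satisfies that hypothesis.** For each center $\zeta$ there is then $r_\zeta\in K_{>0}$ such that $|z-\zeta|$ is $O(r_\zeta)$ but not $o(r_\zeta)$. This $r_\zeta$ is fine. By Lemma 4, $(z-\zeta)/r_\zeta$ tends to some $\omega\ne0$. So $\xi=\zeta+r_\zeta\omega$ is a more accurate center, with $r_\xi=o(r_\zeta)$.

Regard a definable set $Q\subset K^{m-k}$ as a family $Q_p$. Call it *far* if $\operatorname{dist}(z,Q_p)\ge r_\zeta$ eventually for some center $\zeta$, and *near* otherwise. A near set satisfies $\operatorname{dist}(z,Q_p)=o(r_\zeta)$ for every center. Otherwise $\operatorname{dist}(\xi,Q)\in K$, with $\xi$ as above, would exceed a positive real multiple of $r_\zeta$, and $Q$ would be far.

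Finite unions of far sets are far. Points are far, since a near point $\xi$ would itself be a center with $|z-\xi|=o(r_\xi)$. The whole space is near. Let $j\ge1$ be the least dimension of a near set.

Partition such a set according to the largest coordinate minor of its tangent space, and then into cells. After ordering the coordinates as $z=(z',z'')$, we obtain a near set that is the graph of a $C^1$ map $\psi$ on an open set $\Omega\subset K^j$, with a real bound on its gradient.

The frontier of this graph has smaller dimension, so its distance from $z$ is at least some $r_\zeta$. Lifting line segments to the graph shows that $\Omega_p$ contains a ball about $z'(t)$ of radius comparable to $r_\zeta$. Consequently,
$$|z''-\psi(p,z')|=o(r_\xi)\quad\text{for every center }\xi.\tag{22}$$
If $T\subset K^j$ is definable with $\dim T<j$, the graph over $T\cap\Omega$ is far. Hence $\operatorname{dist}(z',T_p)\ge r$ eventually, where $r=r_\zeta$ for some center $\zeta$.

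Given a definable set $P'$ of points $(p,z')$, apply this to the boundary $T$ of its fiber. For every sufficiently accurate center $\xi$, the ball $|z'-\xi'|<r/2$ contains $z'(t)$ and lies inside the fiber or its complement. Which alternative holds is a statement in $K$, so it is independent of large $t$. Thus $(q,a,z')$ is non-oscillating and defines a type. If $P'$ belongs to this type, Lemma 1 shows that its depth is at least a positive real multiple of $r$. The error in (22) is therefore fine.

It remains to bound $\nabla_a\psi$. Any two centers differ by a fine element, so their gradients have the same limit. For sufficiently accurate $\xi$, the element $\psi(p,\xi')-\xi''$ is fine, so its $a$-gradient is $o(1)$. The chain rule bounds $(\nabla_a\psi)(p,\xi')$ by a real constant independent of $\xi$. By the preceding paragraph, this bound also holds on a member of the new type. Thus $\psi$ is a center for $k+j$ coordinates, a contradiction.

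This proves that $w$ is non-oscillating. Statement 1 follows, since $w(t)$ is analytic on compact time intervals. A definable function is $C^1$ on a cell containing the tail of $w$. Its derivative along the solution is definable, so it eventually has constant sign. This gives statement 2. The coordinates of $w$ are then bounded and eventually monotone, and the limit of a solution is an equilibrium. This gives statement 3. ∎

## III. Case Studies

### A. Classification networks

**Corollary 1.** Let $\sigma$ be sigmoid or tanh, and let each of $\phi_o,\phi_c$ be sigmoid, tanh or the identity. Take any depth, widths, finite training set, gains and initial weights. If $\kappa>0$, the solution of (1) converges to a point that is stationary for every sub-system and for the collaborative layer. Every weight and every component of every $e_j$ is eventually monotone. The class predicted for any fixed input changes only finitely often. If $\kappa=0$, the same conclusions hold for every bounded solution.

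*Proof.* Boundedness for $\kappa>0$ is proved in the Appendix. On a box containing the solution, the errors and the sets on which a given output is largest are definable. Apply the Theorem. ∎

This covers the continuous-time training of the MNIST networks of [1]. Since $L_n$ is convex in $W_n$, the limiting collaborative weights minimize $L_n$ globally for the limiting sub-systems.

### B. Jacobian approximation

In [1], the sub-systems also learn a robot Jacobian $\hat J$ from recorded velocities. With squared errors as the local losses, this training is again a cascade (2).

Fix a joint configuration, a desired velocity $\dot x_d$ and a tracking error $\Delta x$. The command $\hat J^\dagger(\dot x_d-\alpha\Delta x)$ is definable on any box of weights, even where $\hat J$ changes rank. Along every bounded solution, the rank of $\hat J$ is therefore eventually constant, and each component of the command is eventually monotone. So the training cannot make this command oscillate indefinitely, at any amplitude.

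### C. A single block

**Corollary 2.** The finiteness conjecture holds for analytic gradient flows in every dimension and for every analytic Riemannian metric. The unit tangents of a nonconstant convergent trajectory have a limit.

*Proof.* For the Euclidean metric, take $n=1$ and note that $\nabla L_1/|\nabla L_1|$ is bounded and definable. For another metric, the Janet–Cartan theorem embeds a neighborhood of the limit point analytically and isometrically in a Euclidean space. Extend the loss by composing it with the nearest-point projection. The trajectory then becomes a Euclidean gradient trajectory. ∎

## IV. Conclusion

Concurrent local learning with analytic activations has been shown to converge without oscillation at every depth. The proof needs neither ideal weights, small initial errors nor over-parameterization. The result concerns the continuous-time laws with constant gains, and it assumes boundedness when there is no leakage. The limit is stationary, but its error need not be zero. Whether the same conclusion holds for discrete updates with a fixed step size is not settled here.

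## Appendix: Boundedness with Leakage

Let $\kappa>0$, with the activations of Corollary 1. All $x_j$ and $S_j$ are bounded independently of the weights. Since $\phi_o$ is increasing, $(y-\phi_o(s))s\le(y-\phi_o(0))s$ for all real $y$ and $s$. Hence (1) gives, in the Frobenius norm,
$$\tfrac12\tfrac{d}{dt}\|W_j^\triangleright\|^2\le C\|W_j^\triangleright\|-\kappa\|W_j^\triangleright\|^2 .$$
So $W_j^\triangleright$, $\hat y_j$ and $e_j$ are bounded for $j<n$. Then $\dot W_j+\kappa W_j$ is bounded, and so is $W_j$. Since $\hat y$ is bounded, the first argument also applies to $W_n$. The solution therefore exists for all $t\ge0$ and is bounded.
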